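\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Sharpness of the phase transition of the long-range\\ spin-glass chain on the Nishimori line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Ising spin glass on $\Z$ whose Gaussian couplings have equal mean and variance, both of order $|i-j|^{-\rho}$. For every $1<\rho<2$ we prove that its phase transition along the Nishimori line is sharp. Whenever the coupling strength is strictly below the threshold of spontaneous magnetization, the zero-field susceptibility is finite and the quenched correlations beyond distance $n$ add up to $n^{1-\rho+o(1)}$. Strictly above the threshold the free state has long-range order. There is therefore no intermediate phase. The proof needs no small parameter, and it covers the exponents for which the critical behaviour is not expected to be of mean-field type.
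\end{abstract}

\noindent\textbf{keywords}: long-range spin glass, Nishimori line, sharp phase transition

\section{Introduction}

This paper concerns the paramagnetic phase of a spin glass on the Nishimori line \cite{Nishimori}, where every random coupling has its mean equal to its variance. Alberici, Camilli, Contucci and Mingione \cite{ACCM} solved the elliptic mean-field model with finitely many species on this line. Their solution exhibits a single threshold, given by a spectral radius, at which the paramagnet loses stability and the magnetization appears. We ask whether these two events still coincide when each site is a species of its own and the couplings do not vanish with the volume, so that no finite-dimensional variational principle is available. We answer the question for the power-law chain of Kotliar, Anderson and Stein \cite{KAS}, placed on the Nishimori line.

For percolation and for ferromagnets the corresponding statement is the sharpness theorem \cite{Menshikov,AB,ABF}, which now has several proofs and many extensions \cite{DCT,DRT,PV}. These proofs use positive association or a representation of correlations by connectivities, and frustration destroys both. On the Nishimori line the problem is understood on trees \cite{EKPS}. On general graphs, information percolation \cite{AbbeBoix,PW} gives decay of correlations as long as an auxiliary percolation is subcritical, a condition that is not expected to reach the true transition. At low temperature, order on the Nishimori line was proved for long-range chains by Okuyama and Ohzeki \cite{OO}. For centered couplings and $1<\rho<2$, Franz \cite{Franz} proved spin-glass order at low temperature and its absence at high temperature, leaving the uniqueness of the transition open; see also \cite{FPR}. We know of no earlier proof of sharpness at the Nishimori point of a frustrated model on a Euclidean lattice.

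Our main result is Theorem \ref{main} in Section \ref{sec_sharp}. For Gaussian couplings and $1<\rho<2$, it states that the susceptibility of the chain is finite at every coupling strength below the onset of spontaneous magnetization, and it identifies the decay exponent of the summed correlations. It makes no claim at the critical point itself.

The proof has three steps.
\begin{enumerate}
\item A comparison with mean-field models shows that, in the paramagnetic phase, the overlap of $n$ consecutive spins is at most of order $n^{\rho/2}$. This step uses the sum rule of \cite{ACCM} with an arbitrary prior. The extraction of mean-field terms at all scales goes back to Dyson \cite{Dyson}. It is used in a similar way in \cite{Franz} and, for percolation, in \cite{Hutchcroft}.
\item An arbitrarily small heating improves this bound by a factor that beats every power of $\log n$. Here we combine gauge symmetry with Hermite expansions. For centered couplings such a combination appears in \cite{Chatterjee}, where the unwanted coefficients vanish. On the Nishimori line they do not vanish and have to be estimated.
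\item The improved bound makes the relative entropy cost of cutting the chain finite. A contraction estimate for odd functions then forces correlations to decay.
\end{enumerate}
Rare samples are controlled throughout by Borell's reverse hypercontractivity \cite{Borell}. Its use for smoothing statistical tests is taken from \cite{LHV}.

Section \ref{sec_def} defines the model and collects the inequalities we need. Section \ref{sec_probe} carries out the first step. Section \ref{sec_sharp} states the outcome of the second step, carries out the third and proves the theorem. Section \ref{sec_concl} discusses what remains open. The second step is proved in Appendix \ref{app}.

\section{Definitions and basic properties}\label{sec_def}

Let $\Lambda\subset\Z$ be finite, let $\sigma\in\{-1,1\}^\Lambda$, and write $\sigma_A=\prod_{i\in A}\sigma_i$. A \emph{bond} $e$ is either a pair of sites or a single site. A \emph{profile} is a family $v=(v_e)$ of non-negative numbers. It defines the Hamiltonian
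\begin{equation}\label{ham}
H_\Lambda(\sigma):=-\sum_e J_e\sigma_e,\qquad J_e\sim\mathcal N(v_e,v_e)\ \text{independent}.
\end{equation}
Fix $\rho\in(1,2)$ and an even function $\kappa$ on $\Z\setminus\{0\}$ such that
\begin{equation}\label{kappa}
\kappa_-|x|^{-\rho}\le\kappa(x)\le\kappa_+|x|^{-\rho},\qquad 0<\kappa_-\le\kappa_+<\infty .
\end{equation}
The \emph{chain} with coupling strength $\mu>0$ and field $h\ge0$ has $v_{ij}=\mu\kappa(i-j)$ and $v_i=h$. The field is zero unless it is mentioned. A profile on a finite set is \emph{$\mu$-dominated} if it has no fields and $v_{ij}\le\mu\kappa(i-j)$. We freely enlarge $\Lambda$ by adding sites with no couplings.

We use the inferential form of the model. Draw $\sigma^*$ uniformly and observe
\begin{equation}\label{channel}
Y_e=\sqrt{v_e}\,\sigma^*_e+z_e,
\end{equation}
where the $z_e$ are independent standard Gaussians. When $\sigma^*\equiv1$, the posterior law is the Gibbs measure of \eqref{ham}. The gauge transformations $(\sigma^*_i,Y_e)\mapsto(\eta_i\sigma_i^*,\eta_eY_e)$, $\eta\in\{-1,1\}^\Lambda$, preserve the joint law. Hence the law of a gauge invariant quantity can be computed by setting $\sigma^*\equiv1$.

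From now on $\br{\cdot}$ is the posterior average given all that has been observed, which we call the \emph{background}. Replicas $\sigma^1,\sigma^2,\dots$ are independent posterior samples. We set
\[
q^{ab}_A:=\sigma^a_A\sigma^b_A,\qquad R_I:=\sum_{i\in I}\sigma_i^1\sigma_i^2,\qquad \|F\|_k:=\big(\E\br{|F|^k}\big)^{1/k}.
\]
Notice that the overlap $R_I$ is not normalized. Constants $c,C>0$ may change from line to line. They may depend on $\kappa,\rho,\mu$ and on fixed auxiliary parameters, but never on the volume or on the length scales.

\subsection{Nishimori identities and correlation inequalities}

By Bayes' rule $\sigma^*$ behaves as one more replica. Thus the quenched correlation of $\sigma_A$ in \eqref{ham} is
\begin{equation}\label{tau}
\tau_v(A):=\E\big[\sigma_A^*\br{\sigma_A}\big]=\E\big[\br{\sigma_A}^2\big]=\E\br{q_A^{12}}\ge0 ,
\end{equation}
and the magnetization $\sum_{i\in I}\sigma_i$ in \eqref{ham} has the same quenched law as $R_I$. We also have the correlation inequality of \cite{MNC}:
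\begin{equation}\label{griffiths}
\frac{\partial\tau_v(A)}{\partial v_e}=\E\big[(\br{\sigma_A\sigma_e}-\br{\sigma_A}\br{\sigma_e})^2\big]
=\E\big\langle q_A^{12}\,(q_e^{12}-2q_e^{13}+q_e^{34})\big\rangle\ge0 .
\end{equation}
More generally, by Jensen's inequality, the expectation of a convex function of posterior means increases when more is observed. We call this \emph{monotonicity}. Independent observations of the same bond are equivalent to a single one whose variance $v_e$ is the sum of theirs.

As $\Lambda\uparrow\Z$, the correlations of the chain increase to limits $\tau_{\mu,h}(A)$. By martingale convergence these are the correlations of the problem \eqref{channel} with $\Lambda=\Z$. At zero field we write $\tau_\mu(A)$, and $\tau_\mu(i,j)$ for the correlation of $\sigma_i\sigma_j$. The spontaneous magnetization, the critical point and the susceptibility are
\begin{equation}\label{defs}
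M(\mu):=\lim_{h\downarrow0}\tau_{\mu,h}(\{0\}),\qquad \mu_c:=\inf\{\mu:M(\mu)>0\},\qquad \chi(\mu):=\sum_{x\in\Z}\tau_\mu(0,x).
\end{equation}
By \eqref{tau}, $\chi$ is both the magnetic and the spin-glass susceptibility.

The next lemma describes three ways of changing a single bond. Part (a) is the information percolation bound of \cite{AbbeBoix,PW}.

\begin{lemma}[One bond]\label{onebond}
Let a bond $e$ be observed as in \eqref{channel}, with $0<v_e\le\bar v$, on top of an arbitrary background.
\begin{enumerate}
\item[(a)] $\tau(A)$ does not decrease if, instead of observing $Y_e$, we reveal $\sigma_e^*$ with probability $\min(v_e,1)$ and observe nothing otherwise.
\item[(b)] $\tau(A\triangle e)\le C(\bar v)\,v_e^{-1}\,\tau(A)$.
\item[(c)] For $\eps>0$ there is $\pi=\pi(v_e,\eps)>0$ such that $\tau(A)$ does not decrease if the variance of $e$ is independently reset to $0$ with probability $\pi$ and to $(1+\eps)v_e$ otherwise, the outcome being known to the observer.
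\end{enumerate}
\end{lemma}

\begin{proof}
Let $a,b,c$ be the background means of $\sigma_A,\sigma_A\sigma_e,\sigma_e$. Let $\theta=\tanh(\sqrt{v_e}Y_e)$, and let $\mathsf E$ denote the average over the symmetric law that $\theta$ has when $\sigma_e^*$ is uniform. Given the background, $\theta$ has density $1+c\theta$ with respect to this law, and $\br{\sigma_A}=(a+b\theta)/(1+c\theta)$. The conditional expectation of $\br{\sigma_A}^2$ is therefore
\begin{equation}\label{cavity}
\mathsf E\frac{(a+b\theta)^2}{1+c\theta}=a^2+(b-ac)^2\,\mathsf E\frac{\theta^2}{1-c^2\theta^2}.
\end{equation}
By \eqref{griffiths} for an isolated bond, $v_e/C(\bar v)\le\mathsf E\theta^2\le\min(v_e,1)$.

Revealing $\sigma_e^*$ corresponds to $\theta=\pm1$ in \eqref{cavity}. Since $1-c^2\theta^2\ge1-c^2$, this gives (a). (If $|c|=1$ then $b=ac$ and there is nothing to prove.)

The left side of \eqref{cavity} is at least $\frac12(a^2+b^2)\mathsf E\theta^2$. With $a$ and $b$ exchanged it is at most $2(a^2+b^2)\mathsf E(1-|\theta|)^{-1}\le C(\bar v)(a^2+b^2)$. This gives (b).

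For (c) we use Blackwell's theorem \cite{Blackwell}: a symmetric binary channel can be simulated from another one if and only if its value of $\mathsf E(|\theta|-y)_+$ is no larger for every $y\in[0,1)$. Call this quantity $g_v(y)$ for the Gaussian channel of variance $v$. For $t>0$, the probability that $\sqrt v\,|\sqrt v+z|>t$ is strictly increasing in $v$. The ratio of its values at $(1+\eps)v$ and at $v$ diverges as $t\to\infty$. Hence $g_{(1+\eps)v}/g_v$ is continuous and larger than one on $[0,1)$, and it diverges as $y\to1$. It follows that $(1-\pi)g_{(1+\eps)v}\ge g_v$ for some $\pi>0$.
\end{proof}

Apply (a) to all bonds and count open paths from the origin to a revealed site. If $\mu\sum_x\kappa(x)<1$, we get $\tau_{\mu,h}(\{0\})\le h/(1-\mu\sum_x\kappa(x))$. Hence $\mu_c>0$.

\section{Mean-field probes and sum rule}\label{sec_probe}

We measure the overlap by asking whether a weak additional observation can be told apart from noise.

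\begin{definition}[Probe]
A \emph{probe} is an additional observation $Z=\phi(\sigma^*)+z$. Here $\phi$ has finitely many components, each of the form $\sqrt u\,\sigma_A$, and $z$ is an independent standard Gaussian vector. The numbers $u$ are the variances of the probe. Let $\Q$ be the law under which the background is unchanged and $Z$ is pure noise. The likelihood ratio and the relative entropy of the probe are
\[
L:=\frac{d\PP}{d\Q}=\big\langle e^{Z\cdot\phi(\sigma)-|\phi|^2/2}\big\rangle,\qquad \D(\phi):=\E\log L ,
\]
where the bracket refers to the background. The \emph{field probe} of strength $h$ on $I$ is $\phi=\sqrt h\,(\sigma_i)_{i\in I}$. The \emph{SK probe} of strength $\lambda$ on $I$ is $\phi=\sqrt\lambda\,(\sigma_i\sigma_j)_{i,j\in I}$.
\end{definition}

A probe can be switched on continuously by observing $t\phi(\sigma^*)+B_t$, $0\le t\le1$, with $B$ a Brownian motion. Let $\br{\cdot}_t$ be the posterior at time $t$ and $W$ the innovation Brownian motion. The standard filtering equations \cite{LS} read
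\begin{equation}\label{filter}
d\br{X}_t=\mathrm{Cov}_t(X,\phi)\,dW_t,\qquad \log L=\int_0^1\br{\phi}_t\cdot dW_t+\frac{\mathcal A}2,\qquad \mathcal A:=\int_0^1|\br{\phi}_t|^2dt .
\end{equation}
Consequently
\begin{equation}\label{entropy}
0\le\D(\phi)=\tfrac12\E\mathcal A\le\tfrac12|\phi|^2,\qquad \E\big[Le^{-\mathcal A}\big]=1 .
\end{equation}
The integrand $|\br{\phi}_t|^2$ equals $h\br{R_I}_t$ for a field probe and $\lambda\br{R_I^2}_t$ for an SK probe. Its expectation is non-decreasing in $t$. For two probes we have the chain rule $\D(\phi_1,\phi_2)=\D(\phi_1)+\D(\phi_2\,|\,\phi_1)$, where in the last term $\phi_1$ belongs to the background.

For $0<\eps\le1$ we use throughout the notation
\[
\vartheta:=(1+\eps)^{-1/2},\qquad p:=1-\vartheta^2,\qquad TF(z):=\E_\xi F(\vartheta z+\sqrt p\,\xi),
\]
with $\xi$ a standard Gaussian vector. The operator $T$ multiplies Hermite polynomials of degree $k$ by $\vartheta^k$. We need two classical inequalities for the Gaussian measure, valid for finitely or countably many variables.
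\begin{itemize}
\item If $P$ is a polynomial of degree $k$ and $r\ge2$, then $\|P\|_{L^r}\le(r-1)^{k/2}\|P\|_{L^2}$ \cite{Janson}.
\item If $F>0$, $r'<r<1$ and $\vartheta^2\le(1-r)/(1-r')$, then $\|TF\|_{L^{r'}}\ge\|F\|_{L^r}$, where $\|F\|_{L^0}:=\exp\E\log F$ \cite{Borell}.
\end{itemize}

The next lemma bounds rare events in terms of typical ones at slightly stronger coupling.

\begin{lemma}[Cooling]\label{cooling}
Let the background be given by \eqref{channel}, with $\Lambda$ finite or $\Lambda=\Z$, and let $L$ be the likelihood ratio of a probe. Let $L'$ be the likelihood ratio obtained when all the variances, in both the background and the probe, are multiplied by $1+\eps$. Then, for $t>0$,
\begin{align}
\log\E L^p&\le p\,\E\log L',\label{renyi}\\
\PP\big(\log L'\le\E\log L-t\big)&\le2e^{-\eps t/2}.\label{typical}
\end{align}
For the field probe of strength $h$ on $I$, the overlap in the background satisfies, for $r>0$,
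\begin{equation}\label{tail}
\E\br{\mathbf 1(|R_I|>r)}\le\exp\big(1+p\,\E\log L'-phr/6\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $(Y',Z')$ be the stronger observations. We obtain the weaker ones as $(Y,Z)=\vartheta(Y',Z')+\sqrt p\,\xi$. Put $G=\E_\xi L(Y,Z)$. This operation maps the null law $\Q'$ of the stronger experiment to $\Q$. Hence
\begin{equation}\label{GL}
\E[G/L']=\E_{\Q'}G=\E_\Q L=1 .
\end{equation}
The variables $L$ and $G$ are gauge invariant, so we may compute their laws with $\sigma^*\equiv1$. They are then functions of standard Gaussian noise, and $G=TL$. Borell's inequality with $(r,r')=(p,0)$ and with $(r,r')=(0,-\eps)$ gives
\[
\E\log G\ge p^{-1}\log\E L^p,\qquad \E G^{-\eps}\le e^{-\eps\,\E\log L}.
\]
By \eqref{GL} and Jensen's inequality, $\E\log G\le\E\log L'$, which proves \eqref{renyi}. By Markov's inequality, each of the events $\{\log G\le\E\log L-t/2\}$ and $\{\log L'\le\log G-t/2\}$ has probability at most $e^{-\eps t/2}$. This proves \eqref{typical}.

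For \eqref{tail}, fix the background and regard $L$ as a function of a standard Gaussian vector $Z$. Its component $L_k$ of Hermite degree $k$ satisfies $\|L_k\|_{L^2}^2=h^k\br{R_I^k}/k!$; see for instance \cite{KWB}. By H\"older's inequality and hypercontractivity,
\[
\|L_k\|_{L^2}^2\le\|L\|_{L^{1+p}}\|L_k\|_{L^{1+1/p}}\le p^{-k/2}\|L\|_{L^{1+p}}\|L_k\|_{L^2}.
\]
Let $k\ge0$ be the largest even integer not exceeding $phr/e$. Then
\[
\br{\mathbf 1(|R_I|>r)}\le\min\Big(1,\frac{k!}{(phr)^k}\|L\|^2_{L^{1+p}}\Big)\le e^{-k/2}\|L\|_{L^{1+p}}^{1+p},
\]
where we used $k!\le k^k$ and $\min(1,y)\le y^{(1+p)/2}$. The average of $\|L\|_{L^{1+p}}^{1+p}$ over the background is $\E L^p$, so \eqref{tail} follows from \eqref{renyi}.
\end{proof}

Let $\Gamma_I=(\br{\sigma_i\sigma_j})_{i,j\in I}$. We write $s(I)$ for its operator norm and $f(I)=\br{R_I^2}^{1/2}$ for its Frobenius norm. Both are convex functions of posterior means, and both increase with $I$. Moreover $\E s(I)$ is the maximum of $\E(u\cdot\sigma^*)^2$ over unit vectors $u$ that are supported in $I$ and measurable with respect to the observations.

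\begin{lemma}[Effect of an SK probe]\label{sk}
For an arbitrary background, let $s_\lambda(I)$ be the operator norm after an SK probe of strength $\lambda$ on $I$ has been added. If $I$ is the disjoint union of $I_1$ and $I_2$, then
\begin{equation}\label{merge}
\E s_\lambda(I)\ge\E s(I_1)+\E s(I_2)-4\lambda^{-1/2}.
\end{equation}
For every finite $I$,
\begin{equation}\label{frob}
\E f(I)\le\sqrt2\,\E s_\lambda(I)+\lambda^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u_1,u_2$ be top unit eigenvectors of $\Gamma_{I_1},\Gamma_{I_2}$, and let $w=(u_1\cdot\sigma^*,u_2\cdot\sigma^*)$. From the probe we can compute the matrix $\sqrt\lambda\,ww^{\mathsf T}+g$, where $g$ is a $2\times2$ standard Gaussian matrix. A unit vector $y$ that maximizes its quadratic form satisfies
\[
(y\cdot w)^2\ge|w|^2-2\lambda^{-1/2}\|g\|.
\]
Since $\E\|g\|\le2$, the test vector $y_1u_1+y_2u_2$ gives \eqref{merge}.

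For \eqref{frob}, let the strength $t$ of the probe run from $0$ to $\lambda$. Write $\Gamma,f,s$ for the quantities at strength $t$, and let $\Sigma$ be the posterior covariance operator of the matrix $\sigma\sigma^{\mathsf T}$. By \eqref{filter}, $d\Gamma=\Sigma\,dW$. Let $P$ be the orthogonal projection onto the complement of $\Gamma$ in the space of matrices. Since $f\ge1$, It\^o's formula applies. It shows that $f$ has drift
\[
\frac{\|\Sigma P\|_{\rm HS}^2}{2f}\ge\frac{\|P\Sigma P\|_{\rm HS}^2}{2f}.
\]
Put $x=\sigma^{\mathsf T}\Gamma\sigma$. Then $\br x=f^2$ and $P(\sigma\sigma^{\mathsf T})=\sigma\sigma^{\mathsf T}-xf^{-2}\Gamma$, a matrix with posterior mean zero. The operator $U\mapsto\Gamma U\Gamma$ has Hilbert--Schmidt norm $f^2$, and its scalar product with $P\Sigma P$ is
\[
\Big\langle x^2-\frac{2x}{f^2}\,\sigma^{\mathsf T}\Gamma^3\sigma+\frac{x^2}{f^4}\operatorname{Tr}\Gamma^4\Big\rangle\ge\Big(1-\frac{2s^2}{f^2}\Big)\br{x^2}.
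\]
As $\br{x^2}\ge f^4$, we obtain $\|P\Sigma P\|_{\rm HS}\ge(f^2-2s^2)_+$. The drift of $f$ is thus at least $\frac12(f-\sqrt2s)_+^3$.

By Jensen's inequality and monotonicity, $y(t):=\E f_t-\sqrt2\,\E s_\lambda$ satisfies $y'\ge y_+^3/2$ on $[0,\lambda]$. If $y(0)>0$, then $(y^{-2})'\le-1$, and therefore $y(0)^{-2}\ge\lambda$.
\end{proof}

An SK probe of strength $\lambda$ adds $2\lambda$ to the variance of each pair in $I$. For $\delta>0$ set
\[
\lambda_\delta(n):=\tfrac14\kappa_-\delta\,n^{-\rho}.
\]
If we add probes of strength $\lambda_\delta(n)$ on disjoint intervals of length $n$ to the chain at $\mu$, the resulting variances are at most those of the chain at $\mu+\delta$. Since $2^{-\rho}<1/2$, the same holds if every dyadic interval $I$ receives a probe of strength $\lambda_\delta(|I|)$.

\begin{proposition}[Infrared bound]\label{infrared}
We have $\mu_c<\infty$. For $\mu<\mu_c$ and every interval $I$ of length $n$, the chain on $\Z$ satisfies
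\begin{equation}\label{ir}
\E\br{R_I^2}\le Cn^\rho .
\end{equation}
If a field $h>0$ is added on $I$, then
\begin{equation}\label{irfield}
\sum_{x\in I}\tau(\{x\})\le C\big(h^{-1}+hn^\rho\big).
\end{equation}
\end{proposition}

\begin{proof}
We bound in turn the operator norm, the relative entropy of an SK probe, and that of a field probe.

\paragraph{Operator norm:} Start from the chain at any $\mu$, and let $I_k$ be a dyadic interval of length $2^k$. Add the dyadic probes of levels $k+1,\dots,m$ and use \eqref{merge} at each level. By translation invariance and monotonicity,
\[
2^{-m}\E_{\mu+\delta}\,s(I_m)\ge2^{-k}\E_\mu s(I_k)-C_0\,\delta^{-1/2}2^{-(1-\rho/2)k},
\]
where $C_0$ depends only on $\kappa_-$ and $\rho$.

A field $h$ on $I_m$ allows us to estimate $u\cdot\sigma^*$ with mean square error at most $1/h$, where $u$ is the top eigenvector of $\Gamma_{I_m}$. Thus, in the presence of this field,
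\[
2^m\tau_{\mu+\delta,h}(\{0\})\ge\E(u\cdot\br\sigma)^2\ge\E_{\mu+\delta}\,s(I_m)-1/h .
\]
Letting $m\to\infty$ and then $h\downarrow0$, we get
\[
2^{-k}\E_\mu s(I_k)\le M(\mu+\delta)+C_0\,\delta^{-1/2}2^{-(1-\rho/2)k}.
\]
For $k=0$ the left side equals one, so taking $\delta$ large shows that $\mu_c<\infty$. For $\mu<\mu_c$ and small $\delta$ we obtain $\E s(I)\le Cn^{\rho/2}$, for every $n$. By \eqref{frob} with $\lambda=\lambda_\delta(n)$,
\begin{equation}\label{fbound}
\E_\mu f(I)\le Cn^{\rho/2}\qquad\text{for every }\mu<\mu_c .
\end{equation}

\paragraph{SK probe:} Choose $\eps,\delta$ with $(1+\eps)(\mu+\delta)<\mu_c$. Let $\D_{\rm SK}$ be the relative entropy of the SK probe of strength $\lambda=\lambda_\delta(n)$ on $I$. In the stronger experiment of Lemma \ref{cooling}, $f_t(I)$ is a non-negative submartingale. By \eqref{fbound} its final mean is at most $Cn^{\rho/2}$. Doob's maximal inequality gives a constant $C_1$ such that
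\[
\mathcal A\le(1+\eps)\lambda\sup_tf_t(I)^2\le C_1
\]
with probability at least $1/2$. By \eqref{entropy}, $\PP(\log L'>\mathcal A+t)\le e^{-t}$. Fix $t$ with $e^{-t}+2e^{-\eps t/2}<1/2$. By \eqref{typical}, with positive probability
\[
\D_{\rm SK}-t<\log L'\le C_1+t .
\]
Hence $\D_{\rm SK}\le C$. Since $\D_{\rm SK}\ge\frac\lambda2\E\br{R_I^2}$, this proves \eqref{ir}.

\paragraph{Sum rule:} Let $\D(h)$ be the relative entropy of the field probe of strength $h$ on $I$. Observe at the same time an SK probe of strength $t\lambda$ and a field probe of strength $(1-t)h$. By \eqref{entropy} and the chain rule, their joint relative entropy has derivative $\frac12\E\br{\lambda R_I^2-hR_I}_t$ in $t$. Therefore
\[
\D_{\rm SK}=\D(h)-\frac{h^2}{8\lambda}+\frac\lambda2\int_0^1\E\Big\langle\Big(R_I-\frac h{2\lambda}\Big)^2\Big\rangle_t\,dt .
\]
This is the sum rule of \cite{ACCM} for one species and a constant path, with the posterior of the chain as prior. It gives $\D(h)\le C(1+h^2n^\rho)$. By monotonicity, the left side of \eqref{irfield} is at most $2\D(2h)/h$.
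\end{proof}

For an integer $u\ge1$, let $w_\mu(u)$ be the value of $\tau(\{0\})$ for the chain with field $1/u$ when all the spins outside $[-u,u]$ are revealed. By monotonicity, $M(\mu)\le w_\mu(u)$.

\begin{lemma}[Revealed boundary]\label{wired}
For all $\mu,\delta>0$ and $1\le n\le u$,
\begin{equation}\label{wiredeq}
w_\mu(u)^2\le\frac1{n^2}\sum_{i,j=1}^n\tau_{\mu+\delta}(i,j)+C\Big(\frac nu\Big)^{\rho-1}.
\end{equation}
In particular $w_\mu(u)\le Cu^{-c}$ if $\mu<\mu_c$.
\end{lemma}

\begin{proof}
Take as background the chain on $\Lambda=\{1,\dots,u\}$. Revealing the spins outside $\Lambda$ and adding the field $1/u$ amounts to a probe $\phi_1$ made of site fields, with
\[
|\phi_1|^2=1+\mu\sum_{i\in\Lambda,\,j\notin\Lambda}\kappa(i-j)\le Cu^{2-\rho}.
\]
After this probe, every $x\in\Lambda$ has $\tau(\{x\})\ge w_\mu(u)$, because $\Lambda\subset[x-u,x+u]$.

Let $\phi_2$ consist of SK probes of strength $\lambda=\lambda_\delta(n)$ on $b=\lfloor u/n\rfloor$ disjoint intervals of length $n$ in $\Lambda$. By \eqref{entropy}, monotonicity and the chain rule,
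\[
\frac{b\lambda}2\,n^2w_\mu(u)^2\le\D(\phi_2\,|\,\phi_1)\le\D(\phi_2)+\frac{|\phi_1|^2}2\le\frac{b\lambda}2\sum_{i,j=1}^n\tau_{\mu+\delta}(i,j)+Cu^{2-\rho}.
\]
This is \eqref{wiredeq}. For the last claim, take $\mu+\delta<\mu_c$ and $n=\lfloor\sqrt u\rfloor$, and use \eqref{ir}.
\end{proof}

\section{Sharpness of the transition}\label{sec_sharp}

The main theorem rests on two further lemmas. A \emph{cut} is a point of $\Z+\frac12$. A pair $e=\{i,j\}$, of length $|e|=|i-j|$, \emph{crosses} the cut if the cut lies between $i$ and $j$. We write $\kappa(e)=\kappa(i-j)$.

By \eqref{entropy}, the relative entropy of the bonds crossing a cut is at most $\frac12\sum_e\mu\kappa(e)\tau_\mu(e)$. The bound \eqref{ir} only shows that each dyadic range of lengths contributes a constant to this sum. The following lemma makes the sum converge.

\begin{lemma}[Concentration]\label{concentration}
Let $\mu<\mu_c$. There are $c_0,C>0$ such that, for every $\mu$-dominated profile, every interval $I$ of length $n$ and every $k\ge1$,
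\begin{equation}\label{conc}
\|R_I\|_k\le C\,k\,n^{\rho/2}\exp\big(-(\log n)^{c_0}\big).
\end{equation}
\end{lemma}

The proof is given in Appendix \ref{app}. The bonds with length in $[2^j,2^{j+1})$ that cross a given cut all lie in an interval of length $2^{j+2}$. Hence, for $\mu<\mu_c$,
\begin{equation}\label{finitecut}
\sum_{e\text{ crossing a given cut}}\kappa(e)\,\tau_\mu(e)\le C\sum_{j\ge0}\exp\big(-2(j\log2)^{c_0}\big)<\infty .
\end{equation}

\begin{lemma}[Cuts]\label{cuts}
Let $\mu<\mu_c$. There are $c,\ell_0>0$ with the following property. Take $m$ cuts at mutual distances at least $\ell\ge\ell_0$, and a $\mu$-dominated profile in which every bond longer than $\ell$ that crosses one of these cuts has variance zero. If $A$ has an odd number of points to the left of each cut, then $\tau(A)\le e^{-cm}$.
\end{lemma}

\begin{proof}
Choose $\eps$ with $\mu':=(1+\eps)^2\mu<\mu_c$. By \eqref{finitecut} we can choose $\ell_0$ such that
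\begin{equation}\label{eta}
\sum_{\substack{e\text{ crossing a given cut}\\|e|>\ell_0}}\mu'\kappa(e)\,\tau_{\mu'}(e)\le\tfrac12\log(1+\eps).
\end{equation}
No bond of length at most $\ell$ crosses two of the cuts. Raise to $\mu\kappa(e)$ the variance of each bond of length at most $\ell_0$ that crosses a cut, and then randomize it as in Lemma \ref{onebond}(c). This does not decrease $\tau(A)$.

Call a cut \emph{good} if all the bonds of length at most $\ell_0$ that cross it now have variance zero. The cuts are good independently, each with probability at least some $\pi_0>0$ that does not depend on $\ell$ or $m$. It is therefore enough to fix the variances, with $m'$ good cuts, and to prove
\begin{equation}\label{goodcuts}
\tau(A)\le(1+\eps)^{-pm'/4}.
\end{equation}

Regard the bonds crossing the good cuts as a probe $\phi$, and all other bonds as the background. Put $\hat\phi=\sqrt{1+\eps}\,\phi$ and
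\[
F(Z):=\big\langle\sigma_A\,e^{Z\cdot\phi-|\phi|^2/2}\big\rangle,\qquad \hat F(Z):=\big\langle\sigma_A\,e^{Z\cdot\hat\phi-|\hat\phi|^2/2}\big\rangle .
\]
The full posterior mean of $\sigma_A$ is $F/L$, so
\[
\tau(A)\le\E|F/L|=\E_\Q|F| .
\]
A Gaussian integration gives $F=T\hat F$, where $T$ acts on $Z$ only.

The background has no field and no bond across a good cut. It is thus invariant under reversal of all the spins to the left of such a cut. This reversal changes the sign of $\sigma_A$ and of exactly those components of $\phi$ that cross the cut. Hence $\hat F$ is odd in each of $m'$ disjoint groups of variables.

Let $\Pi$ be the projection onto the functions with these $m'$ symmetries. It is an average of isometries, so $T\Pi$ has norm at most one on $L^1(\Q)$. Its range contains only Hermite degrees at least $m'$, so $T\Pi$ has norm at most $\vartheta^{m'}$ on $L^2(\Q)$. By the Riesz--Thorin theorem, its norm on $L^{1+p}(\Q)$ is at most $\vartheta^{2pm'/(1+p)}\le\vartheta^{pm'}$. Since $|\hat F|\le\hat L$, the likelihood ratio of $\hat\phi$, we obtain
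\[
\tau(A)\le\|T\Pi\hat F\|_{L^{1+p}(\Q)}\le(1+\eps)^{-pm'/2}\big(\E\hat L^p\big)^{1/(1+p)} .
\]
Now apply \eqref{renyi} to $\hat\phi$. The stronger experiment, probe included, is $\mu'$-dominated. By \eqref{entropy} and \eqref{eta}, its relative entropy is at most $\frac{m'}4\log(1+\eps)$. Thus $\E\hat L^p\le(1+\eps)^{pm'/4}$, and \eqref{goodcuts} follows.
\end{proof}

We can now prove the main result.

\begin{theorem}[Sharpness]\label{main}
Let $1<\rho<2$ and let $\kappa$ satisfy \eqref{kappa}. The critical point \eqref{defs} of the Gaussian chain on the Nishimori line satisfies $0<\mu_c<\infty$, and the following statements hold at zero field.
\begin{enumerate}
\item If $\mu<\mu_c$, then $\chi(\mu)<\infty$. More precisely, for every $\gamma>0$ and $k\ge1$ there are $c,C>0$ such that, for all $n\ge1$,
\begin{gather}
c\,n^{1-\rho}\le\sum_{|x|\ge n}\tau_\mu(0,x)\le C\,n^{1-\rho+\gamma},\label{decay}\\
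\|R_{\{1,\dots,n\}}\|_k\le C\,n^{1/2+\gamma}.\label{moments}
\end{gather}
The bound \eqref{moments} is uniform in the volume.
\item If $\mu>\mu_c$, then $\displaystyle\inf_{n\ge1}\frac1{n^2}\sum_{i,j=1}^n\tau_\mu(i,j)>0$. In particular $\chi(\mu)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have already shown that $0<\mu_c<\infty$. For the second statement, choose $\mu_0\in(\mu_c,\mu)$, apply \eqref{wiredeq} at $\mu_0$ with $\delta=\mu-\mu_0$, and let $u\to\infty$. The infimum is then at least $M(\mu_0)^2>0$. The lower bound in \eqref{decay} follows by keeping only the bond $\{0,x\}$.

Let now $\mu<\mu_c$. For even $j$, let $V_j(n)$ be the supremum of $\|R_I\|_j$ over all $\mu$-dominated profiles and all intervals of length $n$. By \eqref{tau}, $V_j$ is non-decreasing in $n$ and $V_j(n)\ge\sqrt n$. The rest of the proof has three steps.

\paragraph{Decoupling across a gap:} Let $n$ be large and let $G$ be an interval of length $n$. Let $F=R_{I_1}\cdots R_{I_j}$, where the intervals $I_a$ have length $n$, avoid $G$, and may be repeated. Assume that an odd number of them lie to the left of $G$.

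Place $\lfloor(\log n)^2\rfloor$ cuts inside $G$, with spacing $\ell=\lfloor n/(\log n)^2\rfloor$. Given a $\mu$-dominated profile, let $\mathcal L$ be the set of bonds longer than $\ell$ that cross one of these cuts, and put
\[
K^{ab}:=\sum_{e\in\mathcal L}v_e\,q_e^{ab}.
\]
Multiply the variances in $\mathcal L$ by $t\in[0,1]$. The function $F$ is a sum of $n^j$ monomials $q^{12}_A$, and at $t=0$ Lemma \ref{cuts} applies to each of them. Hence $\E\br F_0\le1$ for large $n$. By \eqref{griffiths},
\[
\frac d{dt}\E\br F_t=\E\br{F\,(K^{12}-2K^{13}+K^{34})}_t .
\]
H\"older's inequality gives, for every even $k$,
\begin{equation}\label{gap}
\E\br F\le1+4\sup_{0\le t\le1}\|F\|_{k/(k-1)}\,\|K^{12}\|_k .
\end{equation}
By \eqref{tau}, the even moments of a polynomial in the $q_i^{12}$ with non-negative coefficients increase with the coefficients. The bonds of $\mathcal L$ with length in $(l,2l]$ lie in an interval of length $n+4l$. Their contribution to $K^{12}$ is thus dominated, coefficient by coefficient, by $Cl^{-\rho}$ times the squared overlap of that interval. Consequently
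\begin{equation}\label{Kbound}
\|K^{12}\|_k\le C\sum_{l\in\{\ell,2\ell,4\ell,\dots\}}l^{-\rho}\,V_{2k}(n+4l)^2 .
\end{equation}

\paragraph{Moments of the overlap:} Fix an even $j$ and take $k=2\lceil\log n\rceil$. By \eqref{conc} and \eqref{Kbound},
\[
\|K^{12}\|_k\le C(\log n)^{C}\exp\big(-(\log n)^{c_0}\big)\longrightarrow0 .
\]
Since $|F|\le n^j$ and $\|F\|_1\le V_j(n)^j$, we have
\[
\|F\|_{k/(k-1)}\le n^{j/k}\|F\|_1^{1-1/k}\le e^jV_j(n)^j .
\]
So \eqref{gap} gives
\begin{equation}\label{small}
\E\br F\le o(1)\,V_j(n)^j\qquad(n\to\infty),
\end{equation}
uniformly in the profile and in the intervals.

Fix an integer $b$ and divide an interval of length $2bn$ into $2b$ intervals of length $n$. Its overlap is the sum of two terms, made of the even-numbered and of the odd-numbered intervals. Expand the $j$-th power of either term.
\begin{itemize}
\item At most $(jb)^{j/2}$ products contain each interval an even number of times. Each has expectation at most $V_j(n)^j$.
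\item In any other product, let $G$ be the gap that follows the leftmost interval of odd multiplicity. Then \eqref{small} applies.
\end{itemize}
It follows that
\[
V_j(2bn)\le3\sqrt{jb}\;V_j(n)\qquad\text{for }n\ge n_0(b,j).
\]
Choose $b$ so large that $3\sqrt{jb}\le(2b)^{1/2+\gamma}$. Iteration and monotonicity in $n$ give $V_j(n)\le Cn^{1/2+\gamma}$, which proves \eqref{moments}.

\paragraph{Correlations:} We may assume $2\gamma<\rho-1$. Apply \eqref{gap} with $k=2$ to
\[
F=R_{\{1,\dots,n\}}\,R_{\{2n+1,\dots,3n\}} .
\]
The previous step gives $\|F\|_2\le V_4(n)^2\le Cn^{1+2\gamma}$. Inserted in \eqref{Kbound}, it also gives $\|K^{12}\|_2\le Cn^{1-\rho+3\gamma}$. Letting $\Lambda\uparrow\Z$, we find
\[
\frac n2\sum_{3n/2\le x\le5n/2}\tau_\mu(0,x)\le\E\br F\le Cn^{2-\rho+5\gamma}.
\]
Take $\gamma$ small and sum over a geometric sequence of values of $n$. Since $\gamma$ is arbitrary, we obtain the upper bound in \eqref{decay}, and with it $\chi(\mu)<\infty$.
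\end{proof}

\begin{remark}
The theorem shows that spontaneous magnetization, long-range order in the free state and infinite susceptibility define the same threshold. Moreover, the magnetization has the law of the overlap. Hence, for $\mu<\mu_c$ and $\gamma>0$, the quenched probability that the magnetization per spin of $n$ consecutive sites exceeds $n^{-1/2+\gamma}$ in absolute value decays faster than any power of $n$.
\end{remark}

\section{Perspectives and conclusions}\label{sec_concl}

In the language of inference, $\tau_\mu(i,j)$ is one minus the minimal mean square error in estimating $\sigma_i^*\sigma_j^*$ from \eqref{channel}. Theorem \ref{main} says that, for each $\mu\ne\mu_c$, only two things can happen. Either distant signs can be estimated with a correlation that is bounded below on average, or the whole network of measurements gives the same decay exponent, in the summed sense of \eqref{decay}, as the direct measurement $Y_{ij}$ alone.

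The argument uses the power-law tail twice. The tail supplies mean-field probes at all scales, and this forces the bound $n^{\rho/2}$ throughout the paramagnetic phase. The same exponent is exactly marginal for the cost of a cut. This is why the modest gain of Lemma \ref{concentration} is enough.

Several questions are not settled here. We expect the pointwise bound $\tau_\mu(0,x)\le C|x|^{-\rho}$, but we prove only \eqref{decay}. Our constants deteriorate as $\mu\uparrow\mu_c$, so we do not show that $\chi$ diverges in this limit. Finally, Lemma \ref{cuts} is one-dimensional, because on $\Z^d$ the cost of a cut grows with its area. Sharpness for the short-range model on the Nishimori line would need a different final step.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proof of the Concentration Lemma}\label{app}

We first show that each isolated point makes a correlation smaller by a power of its distance from the others.

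\begin{lemma}[Separated points]\label{separated}
Let $\mu<\mu_c$. There are $c_1\in(0,1)$ and $C>0$ with the following property. Let $A$ be a non-empty finite set whose points are at mutual distances at least $\ell\ge C|A|^4$. Then, for the chain at $\mu$ in any volume and with site fields at most $1/\ell$,
\[
\tau(A)\le\ell^{-c_1|A|}.
\]
\end{lemma}

\begin{proof}
By monotonicity we may work on $\Z$. Let $u=\lfloor\ell^{1/4}\rfloor$ and reveal all the spins outside the boxes $[y-u,y+u]$, $y\in A$. The bonds joining different boxes have total variance at most $C'|A|u^2\ell^{-\rho}$, which is at most $\ell^{-1/4}$ if $C$ is large. Replace these bonds as in Lemma \ref{onebond}(a). The probability that at least $|A|/4$ of them are revealed is at most $\ell^{-|A|/16}$.

Otherwise, at least $|A|/2$ boxes meet no revealed bond of this kind. Reveal the spins of all the other boxes. The square of the posterior mean of $\sigma_A$ is now a product over the remaining boxes. The factors are gauge invariant and depend on disjoint sets of couplings, so they are independent. Each has mean at most $w_\mu(u)$. Thus
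\[
\tau(A)\le\ell^{-|A|/16}+w_\mu(u)^{|A|/2},
\]
and Lemma \ref{wired} concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{concentration}]
Choose $\eps$ with $(1+\eps)^3\mu<\mu_c$. Let $v$ be the profile of the chain at $(1+\eps)^2\mu$ on a finite set $\Lambda\supset I$, with a field $h$ on $I$. Write $\tau^-,\tau,\tau^+$ for the correlations of the profiles $v/(1+\eps)$, $v$, $(1+\eps)v$.

We claim that there is a constant $C_2$ such that, for all large integers $d$, all $h\le\exp(-d^{C_2})$ and all $x\in I$,
\begin{equation}\label{gain}
\tau^-(\{x\})\le2(1+\eps)^{-d}\,\tau(\{x\})+h\exp(d^{C_2}).
\end{equation}
The first four steps below prove this claim, and the last one deduces the lemma.

\paragraph{Hermite expansion:} Let $m=\br{\sigma_x}$ for the profile $v$. Set $\sigma^*\equiv1$ and expand $m$ in the orthonormal Hermite polynomials of the noise $z$. The coefficients are
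\[
\hat m(S)=\E[\partial^Sm]/\sqrt{S!},
\]
where $S=(S_e)$ is a multi-index of degree $|S|=\sum_eS_e$. We have $\sum_S\hat m(S)^2=\tau(\{x\})$.

Let $m^-$ be the posterior mean of $\sigma_x$ given the degraded observations $\vartheta Y+\sqrt p\,\xi$. By the tower property, $\tau^-(\{x\})=\E[m^-m]$. This product is gauge invariant, and for $\sigma^*\equiv1$ its expectation is $\E[m^-\,Tm]$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{heat}
\tau^-(\{x\})\le\E(Tm)^2=\sum_S(1+\eps)^{-|S|}\,\hat m(S)^2 .
\end{equation}
The terms with $|S|>d$ contribute at most $(1+\eps)^{-d}\tau(\{x\})$.

Let $A(S)$ be the symmetric difference of $\{x\}$ and of all the bonds $e$ with $S_e$ odd. We call a multi-index with $|S|\le d$ \emph{screened} if $\tau^+(A(S))>e^{-d^2}$, and \emph{unscreened} otherwise.

\paragraph{Unscreened terms:} Let $Y^+$ be the observations with profile $(1+\eps)v$, and define $g(Y^+)=\E_\xi\,m(\vartheta Y^++\sqrt p\,\xi)$. For $\sigma^*\equiv1$ we have $g=Tm$.

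A gauge transformation $\eta$ multiplies $g$ by $\eta_x$, and therefore it multiplies $\partial^Sg$ by $\eta_{A(S)}$. The mean of $\partial^Sg$ for $\sigma^*\equiv1$ is thus equal to
\[
\E\big[\sigma^*_{A(S)}\,\partial^Sg(Y^+)\big].
\]
Conditioning on $Y^+$ and using Cauchy--Schwarz, we see that the square of this mean is at most $\tau^+(A(S))\,\E(\partial^Sg)^2$. In terms of Hermite coefficients,
\begin{equation}\label{coeff}
\vartheta^{2|S|}\,\hat m(S)^2\le\tau^+(A(S))\sum_{S'\ge S}\binom{S'}{S}\vartheta^{2|S'|}\,\hat m(S')^2 .
\end{equation}
Now $\sum_{|S|=j}\binom{S'}S=\binom{|S'|}j$. Also $\binom Nj\vartheta^{2(N-j)}\le p^{-j}$, because $\vartheta^2+p=1$. Summing \eqref{coeff}, we obtain for large $d$
\begin{equation}\label{unscreened}
\sum_{S\text{ unscreened}}\hat m(S)^2\le e^{-d^2}\sum_{j=0}^dp^{-j}\,\tau(\{x\})\le(1+\eps)^{-d}\,\tau(\{x\}).
\end{equation}

\paragraph{Pairing the points of a screened term:} We show that if $S$ is screened, then $A(S)$ can be partitioned into pairs of length at most $\bar\ell:=\exp(d^{C_3})$, for a suitable constant $C_3$. We take $C_2>C_3$, so that $(1+\eps)h\le1/\bar\ell$ for large $d$. Let $c_1$ be the constant of Lemma \ref{separated} at $(1+\eps)^3\mu$.

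Start from $A_0=A(S)$, which has at most $2d+1$ points, and from $t_0=d^2$. Suppose that $A_i$ is not empty and that $\tau^+(A_i)>e^{-t_i}$. Define
\[
\ell_i:=\exp\Big(\frac{t_i}{c_1|A_i|}\Big),\qquad t_{i+1}:=t_i\Big(1+\frac3{c_1|A_i|}\Big).
\]
The sizes $|A_i|$ will be strictly decreasing, so all along the construction
\[
d^2\le t_i\le d^2\prod_{N=1}^{2d+1}\Big(1+\frac3{c_1N}\Big)\le d^2\big(e(2d+1)\big)^{3/c_1}.
\]
This fixes $C_3$, and for large $d$ we have
\[
C(2d+1)^4\le e^{d/3}\le\ell_i\le\bar\ell .
\]
If no two points of $A_i$ were at distance less than $\ell_i$, Lemma \ref{separated} would give $\tau^+(A_i)\le e^{-t_i}$, a contradiction. In particular $A_i$ is not a single point. Remove from $A_i$ a pair of length less than $\ell_i$ and call the remaining set $A_{i+1}$. By Lemma \ref{onebond}(b),
\[
\tau^+(A_{i+1})\ge c\,\ell_i^{-\rho}\,\tau^+(A_i)>\ell_i^{-3}e^{-t_i}=e^{-t_{i+1}} .
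\]
The construction therefore continues until the set is empty, and it produces the required pairs.

\paragraph{Screened terms:} Add an extra vertex, and regard each single-site bond as an edge joining its site to this vertex. For a screened $S$, consider the multigraph formed by the bonds with $S_e$ odd and by the pairs just constructed. The only site of odd degree is $x$. Hence a simple path joins $x$ to the extra vertex. The added pairs are disjoint, so no two of them are consecutive along this path.

It follows that $S$ contains a \emph{string}, by which we mean a sequence of distinct oriented bonds $e_1,\dots,e_j$, $1\le j\le d$, such that:
\begin{itemize}
\item $e_1$ starts within distance $\bar\ell$ of $x$;
\item each further bond starts within distance $\bar\ell$ of the end of the previous one;
\item $e_j$ is a single site of $I$, and the other bonds are pairs.
\end{itemize}

Differentiating a product of $i$ brackets with respect to a coupling $J_e$ gives $2i$ terms, each a product of at most $i+1$ brackets. So every derivative of $m$ of order $j$ in the couplings is bounded by $2^jj!$. Since $\partial_{z_e}=\sqrt{v_e}\,\partial_{J_e}$, for a given string we have
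\[
\sum_{S:\ S_{e_1},\dots,S_{e_j}\ge1}\hat m(S)^2\le\E\big(\partial_{z_{e_1}}\!\cdots\partial_{z_{e_j}}m\big)^2\le(2^jj!)^2\,v_{e_1}\cdots v_{e_j}.
\]
We sum over strings, using $\sum_y\kappa(y)<\infty$ and $v_{e_j}=h$:
\begin{equation}\label{screened}
\sum_{S\text{ screened}}\hat m(S)^2\le h\sum_{j=1}^d(2^jj!)^2\,C^j(2\bar\ell+1)^j\le h\exp(d^{C_2}),
\end{equation}
with $C_2=C_3+2$ and $d$ large. Now \eqref{heat}, \eqref{unscreened} and \eqref{screened} prove \eqref{gain}.

\paragraph{Conclusion:} It suffices to treat large $n$. Take
\[
d=\big\lfloor(\log n)^{1/(2C_2)}\big\rfloor,\qquad h=n^{-\rho/2}(1+\eps)^{d/4}.
\]
These values satisfy the hypotheses of \eqref{gain}. Consider the field probe of strength $h/(1+\eps)$ on $I$, over the chain at $(1+\eps)\mu$. By \eqref{entropy}, \eqref{gain} and \eqref{irfield}, its relative entropy is at most
\[
\frac h2\sum_{x\in I}\tau^-(\{x\})\le C(1+\eps)^{-d}\big(1+h^2n^\rho\big)+nh^2e^{\sqrt{\log n}}\le C(1+\eps)^{-d/2}+n^{1-\rho+o(1)} .
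\]
This is at most one for large $n$, uniformly in $\Lambda$. By monotonicity the same holds over any $(1+\eps)\mu$-dominated background.

We now apply \eqref{tail} to a $\mu$-dominated profile, with the field probe of strength $h/(1+\eps)^2$. It gives
\[
\E\br{\mathbf 1(|R_I|>r)}\le e^{2-chr}\qquad\text{for all }r>0 .
\]
Integrating in $r$ yields $\|R_I\|_k\le Ck/h$. This is \eqref{conc}, for any $0<c_0<1/(2C_2)$.
\end{proof}

\end{document}
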